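\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\def\R{\mathbb{R}}\def\P{\mathbb{P}}\def\E{\mathbb{E}}\def\G{\mathbb{G}}
\def\mA{\mathcal{A}}\def\mE{\mathcal{E}}\def\mF{\mathcal{F}}\def\mH{\mathcal{H}}
\def\mV{\mathcal{V}}\def\mW{\mathcal{W}}\def\mN{\mathcal{N}}\def\mB{\mathcal{B}}
\def\Sig{\Sigma}\def\eps{\epsilon}\def\T{\intercal}
\def\hR{\widehat{\mathcal{R}}}\def\hO{\widehat{\Omega}}\def\tO{\widetilde{\Omega}}
\def\FDP{\mathrm{FDP}}\def\FNP{\mathrm{FNP}}\def\FDR{\mathrm{FDR}}\def\FNR{\mathrm{FNR}}
\DeclareMathOperator{\sign}{sign}\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]

\title{\bf The Edge Detection Boundary for Transfer Learning in Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
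\begin{document}
\maketitle

\begin{abstract}
We determine how weak the edges of a high-dimensional Gaussian graphical model can be if most of them are to be found, with false discovery rate control, from $n$ target observations and auxiliary studies with $\ell_q$-sparse divergence matrices. Let $\varrho<1$ be the factor by which a large auxiliary sample lowers the minimax squared Frobenius risk. In the main regime, and up to logarithms, the boundary is $n^{-1/2}\varrho^{2/(2+q)}$. This is polynomially below both the accuracy $n^{-1/2}$ of a single entry and the level $n^{-1/2}\varrho^{1/2}$ guaranteed by Frobenius-optimal estimation. Our upper and lower bounds agree up to constants when $0<q\le1$ and $\varrho$ is polynomially small. The gain comes from the symmetry of the precision matrix, through a new entropy inequality. We also prove that statistical query algorithms need superpolynomially many queries to get polynomially below $n^{-1/2}\varrho^{1/2}$. Edge detection under transfer therefore has a statistical--computational gap in that model, although estimation has none.
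\end{abstract}

\noindent{\it Keywords:} Divergence matrix, false discovery rate, metric entropy, minimax rate, statistical queries.

\section{Introduction}
A Gaussian graphical model (GGM) is usually fitted in order to learn its edges. For a single study with $n$ observations of $p$ variables, the limits of this task are understood. Sparse precision matrices can be estimated by linear programming \citep{CLL11}, their entries can be tested with false discovery rate (FDR) control \citep{Liu13}, and the edge strength needed to recover the graph is of order $\sqrt{\log p/n}$ \citep{WWR10,RSZZ15}.

\citet{LCL23} introduced transfer learning for GGMs. They measured the similarity of two studies by the sparsity of a divergence matrix, proposed the Trans-CLIME estimator, and obtained minimax rates for Frobenius loss and for a single entry. Their scientific aim was to find more edges, and they observed higher power in experiments. Their theory contains no result on power, however, and their test statistics have standard error of order $n^{-1/2}$ no matter how large the auxiliary sample is. This leaves open how much weaker the detectable edges become under transfer.

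The divergence matrix has since been used for semiparametric and tensor graphical models \citep{He22,RZW24}. \citet{ZMK24} obtained Frobenius rates when the precision matrices share most of their entries. \citet{YZR27} allowed the informative studies to vary from edge to edge, and proved support recovery for edges larger than $C\sqrt{\log p/n}$. In linear regression, \citet{SX26} proved a gain in power when, at every null coordinate, each source coefficient is either negligible or large enough to be screened out. For the model of \citet{LCL23}, the best guarantee for edge detection that we know of is the one implied by the Frobenius rate. We show that it is suboptimal by a polynomial factor, and we find the optimal one.

\subsection{Model set-up}
The target sample consists of $n$ independent observations from $N(0,\Sig)$, with $\Omega=\Sig^{-1}\in\R^{p\times p}$. Each auxiliary study $k\in\mA=\{1,\dots,K\}$ supplies $n_k$ further independent observations from $N(0,\Sig^{(k)})$, with $\Omega^{(k)}=(\Sig^{(k)})^{-1}$. Put $n_\mA=\sum_kn_k$. Following \citet{LCL23}, define, for a fixed $q\in[0,1]$,
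\[
\Delta^{(k)}=\Omega\Sig^{(k)}-I_p,\qquad
\mathcal D_q(\Omega^{(k)},\Omega)=\max_j\|\Delta^{(k)}_{j,\cdot}\|_q+\max_j\|\Delta^{(k)}_{\cdot,j}\|_q .
\]
Fix $M\ge4$. The parameter space $\G_q(s,h)$ consists of all $(\Omega,\Omega^{(1)},\dots,\Omega^{(K)})$ with eigenvalues in $[1/M,M]$ such that each column of $\Omega$ has at most $s$ nonzero entries and $\max_k\mathcal D_q(\Omega^{(k)},\Omega)\le h$.

Let $\mE=\{(i,j):i<j,\ \Omega_{i,j}\ne0\}$ be the edge set. For a set $\hR$ of reported pairs, put
\[
\FDP=\frac{|\hR\setminus\mE|}{|\hR|\vee1},\qquad \FNP=\frac{|\mE\setminus\hR|}{|\mE|\vee1},
\]
and let $\FDR$ and $\FNR$ be their expectations. Thus $1-\FNR$ is the power. We use the risk $\FDR+\FNR$ \citep{AC17} over
\[
\G_q(s,h,\theta)=\Big\{\text{models in }\G_q(s,h):\ |\mE|\ge ps/16,\ \min_{(i,j)\in\mE}|\Omega_{i,j}|\ge\theta\Big\}.
\]
The \emph{detection boundary} is the order of the smallest $\theta$ for which this risk can be made small. Reporting an auxiliary graph does not solve the problem. Since $\Omega=(I_p+\Delta^{(k)})\Omega^{(k)}$, a few nonzero entries in each row of $\Delta^{(k)}$ can change most of the edges.

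\begin{condition}\label{c1}
For a fixed $\nu\in(0,1)$, a small enough constant $c_0$ and a large enough constant $p_0$,
\[
n_\mA\ge n,\qquad s^2\log p\le c_0n,\qquad 16\le s\le p^{1-\nu},\qquad n\le p^{1/\nu},\qquad p\ge p_0 .
\]
Moreover $h>0$, and $h\ge16$ if $q=0$.
\end{condition}
The sparsity requirement $s^2\log p\le c_0n$ is the one under which Trans-CLIME was analyzed.

\subsection{Our contributions}
Write $h_q=h^q$ for $q>0$ and $h_0=h$. Define
\begin{equation}\label{rate}
\varrho=\frac{h_q\,n^{q/2}}{s},\qquad
\theta(L)=\sqrt{\frac{\log p}{n_\mA}}+\min\Bigg\{\sqrt{\frac{\log p}{n}},\ \frac{\varrho^{\frac{2}{2+q}}L^{\frac{2-q}{2+q}}}{\sqrt n},\ \frac h{\sqrt s}\Bigg\}.
\end{equation}
Let $\underline\theta=\theta(\log(e+1/\varrho))$. Let $\overline\theta=\theta(\log p)$ if $q>0$ and $\overline\theta=\theta(\log^2p)$ if $q=0$.

We construct a procedure that controls the FDP over all of $\G_q(s,h)$ and has power tending to one on $\G_q(s,h,\theta)$ when $\theta\gg\overline\theta$. We then show that no procedure has small risk when $\theta\le c\underline\theta$. If $0<q\le1$ and $\varrho\le p^{-\nu}$, these bounds agree up to constants, logarithms included. In every other case they agree up to a power of $\log p$. Finally, we show that the exponent $2/(2+q)$ drops to $1/2$ for efficient statistical query algorithms.

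The table gives the resulting edge strengths when $n_\mA$ is large, $h\ge n^{-1/2}$ and $\varrho\le1$. Logarithms are omitted. In this regime $\varrho$ is the ratio of the minimax squared Frobenius risks with and without transfer.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & target data alone & Frobenius rate; query barrier & detection boundary\\\hline
general $q$ & $n^{-1/2}$ & $n^{-1/2}\varrho^{1/2}$ & $n^{-1/2}\varrho^{2/(2+q)}$\\
$q=1$ & $n^{-1/2}$ & $n^{-1/4}(h/s)^{1/2}$ & $n^{-1/6}(h/s)^{2/3}$\\
$q=0$ & $n^{-1/2}$ & $n^{-1/2}(h/s)^{1/2}$ & $n^{-1/2}(h/s)$
\end{tabular}
\end{center}
For $q=0$, transfer multiplies the effective target sample size by $s/h$ in estimation, but by $(s/h)^2$ in edge detection.

\subsection{Organization and notation}
Section \ref{s2} constructs an estimator with small entrywise $\ell_1$ error, and Section \ref{s3} turns it into a multiple testing procedure. Sections \ref{s4} and \ref{s5} give the statistical and computational lower bounds. Section \ref{s6} discusses what remains open. All proofs are in the Appendix.

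For a matrix $A$, we write $A_j$ for its $j$-th column, $\|A\|_1=\sum_{i,j}|A_{i,j}|$, $\|A\|_{\max}=\max_{i,j}|A_{i,j}|$, $\|A\|_2$ for the spectral norm, and $\langle A,B\rangle=\mathrm{tr}(A^\T B)$. We write $\mH(\mV,\eps)$ for the logarithm of the least number of Euclidean balls of radius $\eps$ that cover $\mV$. Let $\mB(R)=\{r\in\R^p:\|r\|_q^q\le R\}$, where $\|r\|_0^0$ counts nonzero entries, and let $\dist_\infty$ denote distance in the maximum norm. Constants $c,C$ may change from line to line. They depend only on $q,M,\nu$ and, when $q<1$, on $K$. Theorem numbers in \citet{LCL23} refer to the arXiv version.

\section{GGM estimation in entrywise $\ell_1$ norm}\label{s2}
\subsection{Rationale and an entropy inequality}
Let $\Sig^\mA=\sum_k(n_k/n_\mA)\Sig^{(k)}$. The vector $\Sig^\mA\Omega_j-e_j$ is a convex combination of the $j$-th rows of the $\Delta^{(k)}$. Hence
\begin{equation}\label{moment}
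\Sig^\mA\Omega_j-e_j\in\mB(R),\qquad R=K^{1-q}h_q .
\end{equation}
The auxiliary data thus confine each column of $\Omega$ to a set of small entropy, say $H$. Counted column by column, $e^{pH}$ matrices remain. Very few of them can be symmetric.

\begin{lemma}[Entropy of symmetric matrices]\label{l-ent}
Let $\mathcal G$ be a set of symmetric $p\times p$ matrices with entries in $[-1,1]$, and let $u,H>0$. Suppose that $\mH(\{G_j:G\in\mathcal G\},u)\le H$ for every $j$. Then $\mathcal G$ contains a $17u\sqrt p$-net in Frobenius norm with at most $2\exp(4pH^2/u^2)$ elements.
\end{lemma}

The proof records a random fraction $H/u^2$ of the columns. By symmetry, this reveals the same fraction of the entries of every other column, which is enough to identify that column approximately. Separating objects by a few random coordinates is a classical device, used by \citet{Dud78} for Vapnik--Chervonenkis classes and by \citet{Bab81} for permutation groups. The square in the lemma cannot be removed. For $p=2^m$, take the matrices $((-1)^{x^\T gy})_{x,y\in\mathbb F_2^m}$ with $g$ symmetric. Each column takes at most $p$ values, and there are $2^{m(m+1)/2}$ matrices at mutual distance at least $p$.

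Here is the heuristic behind the rate. Suppose that candidates for $\Omega$ differ by about $\theta$ on about $ps$ entries. The target sample then separates two of them by Kullback--Leibler divergence of order $nps\theta^2$. Lemma \ref{l-ent} with $u^2\asymp s$ leaves $\exp(CpH^2/s)$ candidates, so $\theta\gtrsim H/(s\sqrt n)$ should suffice. The count $e^{pH}$ would require $\theta\gtrsim\sqrt{H/(sn)}$. The difficulty is that candidates also differ by much more than $\theta$ on a few entries, and those entries can dominate the likelihood. We therefore replace the likelihood by bounded linear tests, in the manner of \citet{Yat85}, and build the tests by applying the lemma at every dyadic magnitude.

\subsection{The algorithm}
Let $S^\mA$ be the pooled auxiliary sample covariance matrix. Let $S'$ and $S''$ be the sample covariance matrices of the two halves of the target sample. The tuning parameters are $\lambda$, $\eps_0$ and $a$.

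\underline{Step 1}. Form the set of candidates
\[
\mF=\big\{F=F^\T:\ \|F\|_2\le M,\ \|F_j\|_0\le s\text{ and }\dist_\infty(S^\mA F_j-e_j,\mB(R))\le\lambda\text{ for all }j\big\}.
\]

\underline{Step 2}. For each $j$, let $\widehat\omega_j$ minimize $\frac12\omega^\T S'\omega-e_j^\T\omega$ over a smallest $2\eps_0$-net contained in $\{F_j:F\in\mF\}$. Let $\tO$ minimize $\max_j\|F_j-\widehat\omega_j\|_2$ over $F\in\mF$. Compute
\[
Y=2\tO-\tO S''\tO .
\]
This is the debiasing formula of \citet{JvdG15} and \citet{LCL23}.

\underline{Step 3}. Let $\mW$ be the finite family of symmetric matrices with entries in $\{-1,0,1\}$ that is built from $\mF$ and $a$ in Appendix \ref{a-tests}. It has the property
\begin{equation}\label{sep}
F,F'\in\mF,\quad\|F-F'\|_1\ge pa\quad\Longrightarrow\quad\max_{W\in\mW}\langle W,F-F'\rangle\ge pa/3 .
\end{equation}
Return any $\hO\in\mF$ such that $|\langle W,Y-\hO\rangle|<pa/6$ for all $W\in\mW$. Return $0$ if there is none.

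\subsection{Convergence rate}
Steps 2 and 3 apply to any side information about the columns of $\Omega$. We first analyze them in that generality.

\begin{condition}\label{c2}
$\mF$ is a fixed compact set of symmetric matrices of spectral norm at most $M$. Every column of every difference $F-F'$ of its elements lies in a set $\mV$ of $2s$-sparse vectors, and $\tau\mV\subset\mV$ for $0\le\tau\le1$. For some $\beta\ge0$, $0<\eps_0\le s^{-1/2}$ and $\log p\le H\le\sqrt n$,
\[
\mH(\mV,\eps)\le H(\eps_0/\eps)^\beta\quad\text{for all }\eps\ge\eps_0 .
\]
\end{condition}

\begin{theorem}[Column-wise side information]\label{t-gen}
Assume Condition \ref{c2}, $s\le p$ and $s^2\log p\le n$. Put $H_*=H$ if $\beta>0$ and $H_*=H\log p$ if $\beta=0$. Run Steps 2 and 3 with
\[
a=C_0\big(\sqrt s\,\eps_0+H_*/\sqrt n\big),
\]
where $C_0$ is large enough. Then $\P(\|\hO-\Omega\|_1\le pa)\ge1-C/p$ for every $\Omega\in\mF$ with smallest eigenvalue at least $1/M$. Here $C_0$ and $C$ depend only on $M$ and $\beta$.
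\end{theorem}

The usual bound for one column has stochastic term $\sqrt{H/n}$ in $\ell_2$, and so $\sqrt{sH/n}$ in $\ell_1$. Theorem \ref{t-gen} replaces $\sqrt{sH}$ by $H_*$ on average over the columns. Applied to the set in Step 1, it gives the following.

\begin{theorem}[Convergence rate under transfer]\label{t-est}
Assume Condition \ref{c1}. With the choices made in Appendix \ref{a-est}, the estimator satisfies, for every model in $\G_q(s,h)$,
\[
\P\big(\|\hO-\Omega\|_1\le C_1\,ps\,\overline\theta\big)\ge1-C/p .
\]
\end{theorem}

When $h\ge n^{-1/2}$, no prespecified entry can be estimated uniformly faster than $n^{-1/2}$ \citep[Theorem 5.2]{LCL23}. Theorem \ref{t-est} shows that only a few entries can be that difficult at the same time.

\section{Edge detection with FDR control}\label{s3}
Fix $\alpha\in(0,1)$ and put $b=C_1ps\overline\theta$. Sort the numbers $|\hO_{i,j}|$, $i<j$, as $y_{(1)}\ge y_{(2)}\ge\cdots$. Let $\hR$ consist of the first $\widehat k$ pairs, where
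\begin{equation}\label{stepup}
\widehat k=\max\{k:\ k\,y_{(k)}\ge b/\alpha\},\qquad\max\emptyset=0 .
\end{equation}
Write $\mE_\theta=\{(i,j)\in\mE:|\Omega_{i,j}|\ge\theta\}$.

\begin{theorem}[FDR control and power]\label{t-fdr}
Assume Condition \ref{c1}. For every model in $\G_q(s,h)$, the following hold with probability at least $1-C/p$.
\begin{itemize}
\item[(i)] $\FDP\le\alpha$.
\item[(ii)] $|\mE_\theta\setminus\hR|\le2b/\theta$ for every $\theta$ with $\theta|\mE_\theta|\ge4b/\alpha$.
\end{itemize}
In particular, if $\theta\ge64C_1\overline\theta/\alpha$, then $\FDR+\FNR\le2\alpha+C/p$ on $\G_q(s,h,\theta)$.
\end{theorem}

Part (i) needs no condition on the strength of the edges or on the dependence between test statistics. The rule uses no $p$-values. It bounds the total weight of the false discoveries, which is why it can work below the noise level of an individual edge.

\section{Minimax lower bounds for $q\in[0,1]$}\label{s4}
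\begin{theorem}[The detection boundary]\label{t-low}
Assume Condition \ref{c1}. There is $c>0$ such that, for all $0<\theta\le c\underline\theta$,
\[
\inf_{\hR}\sup_{\G_q(s,h,\theta)}(\FDR+\FNR)\ge1/8 .
\]
Moreover, $\inf_{\hO}\sup_{\G_q(s,h)}\P(\|\hO-\Omega\|_1\ge c\,ps\,\underline\theta)\ge1/32$.
\end{theorem}

For example, let $q=1$ and $h\sqrt n/s\le p^{-\nu}$. For any number of auxiliary studies, Theorems \ref{t-fdr} and \ref{t-low} show that the detection boundary is, up to constants,
\[
\sqrt{\frac{\log p}{n_\mA}}+\min\bigg\{\Big(\frac hs\Big)^{2/3}\frac{(\log p)^{1/3}}{n^{1/6}},\ \frac h{\sqrt s}\bigg\}.
\]

The lower bounds of \citet{LCL23} use nearly empty auxiliary graphs. In such a graph, one entry of $\Delta^{(k)}$ moves only a bounded number of edges. We take $\Omega^{(k)}$ to contain Walsh--Hadamard blocks of order $d$, so that one entry moves $d$ edges. To keep $\Omega$ symmetric, we assemble $\Delta^{(k)}$ from the classical automorphisms of these blocks, which form the group $GL_m(\mathbb F_2)$ with $d=2^m$. This group has about $2^{m^2}$ elements, matching the square in Lemma \ref{l-ent}.

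\section{A computational barrier}\label{s5}
The estimator of Section \ref{s2} involves exhaustive search. Known efficient estimators reach a higher threshold.

\begin{remark}\label{r-poly}
Let $\theta_F$ be given by \eqref{rate}, with the middle term of the minimum replaced by $n^{-1/2}\varrho^{1/2}(\log p)^{(2-q)/4}$. Assume Condition \ref{c1}, and let $q=1$ or $K=1$. The linear programming estimators of \citet[Theorem 5.1 and its proof]{LCL23} have squared Frobenius error at most $Cps\theta_F^2$, with probability at least $1-p^{-c}$. Keeping the $s$ largest entries of each column at most doubles the Frobenius error, and gives $\ell_1$ error at most $Cps\theta_F$. The proof of Theorem \ref{t-fdr} uses only this bound. Hence rule \eqref{stepup} with $b=Cps\theta_F$ detects edges of strength $\theta\gg\theta_F$ in polynomial time.
\end{remark}

We show that this cannot be improved polynomially in the statistical query model of \citet{FGRVX17}. An algorithm is given all $\Sig^{(k)}$ exactly. It accesses the target distribution by choosing functions $\phi:\R^p\to[0,1]$, adaptively and possibly at random. If $\mu=\E\phi(x)$, a valid answer is any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$. Lower bounds in this model for a single-study GGM testing problem appear in \citet{BBHLS21}.

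\begin{theorem}[Statistical query lower bound]\label{t-sq}
Assume Condition \ref{c1}, $\varrho\le1$ and $s^4\le n$. Let $\Gamma$ exceed a large enough constant, and put
\[
\theta=\Gamma^{-1}\min\big\{\sqrt{\varrho/n},\ h/\sqrt s\big\}.
\]
For every algorithm making at most $\exp(c\log^2\Gamma)$ queries, there are a model in $\G_q(s,h,\theta)$ and valid answers for which $\FDR+\FNR\ge1/8$.
\end{theorem}

Suppose in addition that $h\ge n^{-1/2}$, $\varrho\le p^{-\nu}$ and $n_\mA$ is large. Fix $\zeta$ with $1/2<\zeta<2/(2+q)$. At strength $\theta=n^{-1/2}\varrho^\zeta$, almost all edges can be found with vanishing FDR, but a statistical query algorithm needs $p^{c\log p}$ queries to do so, where $c$ now also depends on $\zeta$. The hard instances hide bilinear Boolean forms in noise. The gap resembles the one between efficient and maximum likelihood decoders of second-order Reed--Muller codes \citep{Dum04}.

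\section{Discussion}\label{s6}
Auxiliary studies with sparse divergence matrices help edge detection by more than the estimation rate suggests. The additional gain comes from the symmetry of $\Omega$, and efficient statistical query algorithms cannot realize it in the worst case.

Several questions remain. Our procedure takes the informative studies and the bounds $s,h,M$ as given, and its FDR guarantee relies on them. We have not determined the exact power of the logarithm when $q=0$ or when $\varrho$ is not polynomially small. Theorem \ref{t-sq} concerns a restricted model of computation and assumes $s^4\le n$, which is stronger than Condition \ref{c1}. It would also be useful to identify auxiliary graphs for which an efficient method can exploit the symmetry constraint.

\appendix
\section{Proof of Lemma \ref{l-ent}}
For each $j$, fix at most $e^H$ covering centers. We may take them in $[-1,1]^p$. Let $c_j(G)$ be a center within distance $u$ of $G_j$. Let $\mathcal P\subset\mathcal G$ have mutual distances greater than $17u\sqrt p$. A maximal such set is a net, so it suffices to bound $|\mathcal P|$. The map $G\mapsto(c_j(G))_j$ is injective on $\mathcal P$, whence $|\mathcal P|\le e^{pH}$. This settles the case $H\ge u^2$.

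Otherwise, let $U$ contain each index independently with probability $\pi=H/u^2$. For $z\in[-2,2]^p$, the inequality $1-e^{-y}\ge y/2$ on $[0,1]$ gives
\[
\E\exp\big(\pi\|z\|_2^2/8-\|z_U\|_2^2/4\big)\le1 .
\]
Let $\xi_j$ be the maximum of $\pi\|z\|_2^2/8-\|z_U\|_2^2/4$ over all differences $z$ of two centers for column $j$. Then $\xi_j\ge0$, and $\E\xi_j\le2H$ by Jensen's inequality. Put $\eta(G)=\sum_j\|(G_j-c_j(G))_U\|_2^2$, so that $\E\eta(G)\le\pi pu^2=pH$. Also $\E u^2|U|=pH$. We can therefore fix $U$ such that
\[
\sum_j\xi_j+\frac1{|\mathcal P|}\sum_{G\in\mathcal P}\eta(G)+u^2|U|\le4pH .
\]
At least half of the elements of $\mathcal P$ have $\eta(G)\le8pH$. Suppose that two of them, $G$ and $G'$, have the same centers for all $j\in U$. Since both are symmetric,
\[
\sum_{j=1}^p\|(G_j-G'_j)_U\|_2^2=\sum_{j\in U}\|G_j-G_j'\|_2^2\le4u^2|U|\le16pH .
\]
With $z_j=c_j(G)-c_j(G')$, it follows that $\sum_j\|(z_j)_U\|_2^2\le3(8+16+8)pH=96pH$. By the definition of $\xi_j$,
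\[
\pi\sum_j\|z_j\|_2^2\le2\cdot96pH+8\sum_j\xi_j\le224pH .
\]
Thus $\|G-G'\|_F\le(\sqrt{224}+2)u\sqrt p<17u\sqrt p$, which forces $G=G'$. We conclude that $|\mathcal P|/2\le e^{H|U|}\le\exp(4pH^2/u^2)$.\qed

\section{Proof of Theorem \ref{t-gen}}
We use the Hanson--Wright inequality \citep{RV13} in the following form. Let $S$ be the sample covariance matrix of $n'$ independent centered Gaussian vectors whose covariance matrices have spectral norm at most $M$. For a fixed matrix $W$ and $x>0$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{hw}
|\langle W,S-\E S\rangle|\le C\big(\|W\|_F\sqrt{x/n'}+\|W\|_2\,x/n'\big).
\end{equation}
No constant $C$ in this appendix depends on $C_0$.

\subsection{Construction of the tests}\label{a-tests}
Let $\mathcal X$ be the set of matrices $X=\tau(F-F')$ with $F,F'\in\mF$, $0\le\tau\le1$ and $\|X\|_1=pa$. Their columns lie in $\mV$. If $\mathcal X$ is empty, take $\mW=\emptyset$; then \eqref{sep} and the theorem are trivial. Otherwise put
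\[
t_\ell=\frac{2^\ell a}{16s},\qquad 0\le\ell\le\bar\ell=\lceil\log_2(16ps)\rceil,
\]
so that $t_{\bar\ell}\ge pa$. Define weights $w_\ell=2^{-\ell\beta/(2+2\beta)}$ if $\beta>0$, and $w_\ell=2^{-\ell}+1/(\bar\ell+1)$ if $\beta=0$. With $H_\ell=H(2^\ell w_\ell)^{-\beta/2}$, we have
\begin{equation}\label{weights}
2^\ell w_\ell\ge1,\qquad\sum_\ell w_\ell\le C,\qquad\sum_\ell H_\ell^2/w_\ell\le CH_*^2 .
\end{equation}
Indeed, the last summand equals $H^22^{-\beta\ell/2}$ if $\beta>0$ and is at most $H^2(\bar\ell+1)$ if $\beta=0$. Fix a constant $\gamma>0$ with $1156\,\gamma\sum_\ell w_\ell\le1/48$, and put $u_\ell^2=\gamma w_\ell a/t_\ell$. If $C_0\ge4/\sqrt\gamma$, then $t_\ell u_\ell\ge\eps_0\sqrt{2^\ell w_\ell}$.

Apply the function $\psi_\ell(x)=\sign(x)\min\{1,(|x|/t_\ell-1)_+\}$ entrywise. It is $1/t_\ell$-Lipschitz, so the columns of the matrices in $\psi_\ell(\mathcal X)$ have entropy at most $H_\ell$ at radius $u_\ell$. Take the net of $\psi_\ell(\mathcal X)$ given by Lemma \ref{l-ent}, and round every entry to the nearest of $-1,0,1$, with ties going to $0$. This gives a set $\mN_\ell$ of symmetric matrices with at most $2s$ nonzero entries per column, and
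\begin{equation}\label{size}
\log|\mN_\ell|\le1+4pH_\ell^2/u_\ell^2 .
\end{equation}

Given $V_\ell\in\mN_\ell$ for each $\ell$, set $W_{-1}=0$. Let $W_\ell$ equal $V_\ell$ where $V_\ell$ is nonzero, and $W_{\ell-1}$ elsewhere. (Subscripts on $V$ and $W$ denote levels.) Define $\mW$ as the set of all $W_{\bar\ell}$ obtained from sequences with
\begin{equation}\label{budget}
\sum_\ell t_\ell\|V_\ell\|_F^2\le3pa .
\end{equation}

\begin{lemma}
The family $\mW$ satisfies \eqref{sep}.
\end{lemma}
\begin{proof}
By scaling, it suffices to find, for each $X\in\mathcal X$, some $W\in\mW$ with $\langle W,X\rangle\ge pa/3$. Let $V_\ell$ be the rounding of a net point closest to $\psi_\ell(X)$. Call an entry \emph{bad at level $\ell$} if this net point differs there from $\psi_\ell(X)$ by at least $1/2$. The number $b_\ell$ of such entries is at most $4\cdot17^2pu_\ell^2=1156pu_\ell^2$. Hence $\sum_\ell t_\ell b_\ell\le pa/48$.

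At an entry that is not bad at level $\ell$, the value of $V_\ell$ is $0$ or $\sign(X_{i,j})$. It is $0$ if $|X_{i,j}|\le t_\ell$, and it is $\sign(X_{i,j})$ if $|X_{i,j}|\ge2t_\ell$. Therefore
\[
\sum_\ell t_\ell\|V_\ell\|_F^2\le\sum_{i,j}\ \sum_{\ell:\,t_\ell<|X_{i,j}|}t_\ell+\sum_\ell t_\ell b_\ell\le2pa+pa/48,
\]
so $W=W_{\bar\ell}$ belongs to $\mW$.

The entries with $|X_{i,j}|<2t_0$ have total magnitude at most $2sp\cdot2t_0=pa/4$. Every other entry has $2t_\ell\le|X_{i,j}|<4t_\ell$ for some $\ell\le\bar\ell$. For such an entry $W_{i,j}=\sign(X_{i,j})$, unless it is bad at some level $\ell'\ge\ell$, in which case $|X_{i,j}|<4t_{\ell'}$. So the entries at which $W$ and $\sign(X)$ differ have total magnitude at most $pa/4+4\sum_\ell t_\ell b_\ell\le pa/3$. It follows that $\langle W,X\rangle\ge pa-2pa/3$.
\end{proof}

\subsection{Proof of the error bound}
By \eqref{sep}, it is enough to show that $\max_{W\in\mW}|\langle W,Y-\Omega\rangle|<pa/6$ with probability at least $1-C/p$. We use the identity
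\begin{equation}\label{decomp}
Y-\Omega=-(\tO-\Omega)\Sig(\tO-\Omega)-Z,\qquad Z=\tO(S''-\Sig)\tO .
\end{equation}

\underline{The quadratic term}. The set $\{F_j:F\in\mF\}$ lies in a translate of $\mV$, so each net in Step 2 has at most $e^H$ points. For a net point $\omega$, put $v=\omega-\Omega_j$. The objective at $\omega$ minus the objective at $\Omega_j$ is
\[
\tfrac12v^\T\Sig v+\tfrac12v^\T(S'-\Sig)(\omega+\Omega_j).
\]
Apply \eqref{hw} with $x=H+2\log p$. With probability at least $1-2/p$, the second term is at most $C\|v\|_2\sqrt{H/n}$ in absolute value, for all $j$ and all net points. Comparing $\widehat\omega_j$ with a net point within $2\eps_0$ of $\Omega_j$ gives $\|\widehat\omega_j-\Omega_j\|_2^2\le C(\eps_0^2+H/n)$. Since $\Omega\in\mF$, the same bound, with a larger $C$, holds for the columns of $\tO-\Omega$. It therefore holds for every entry of the first term in \eqref{decomp}. By \eqref{budget}, $\|W\|_1\le3pa/t_0=48ps$. The contribution of this term is thus at most
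\[
Cps(\eps_0^2+H/n)\le Cp(\sqrt s\,\eps_0+H/\sqrt n).
\]

\underline{The linear term}. Condition on $S'$, and recall that $\|\tO\|_2\le M$. Write $W=\sum_\ell D_\ell$ with $D_\ell=W_\ell-W_{\ell-1}$. The matrix $D_\ell$ is symmetric, has entries bounded by $2$, and vanishes wherever $V_\ell$ does. Hence $\|D_\ell\|_F\le2\|V_\ell\|_F$ and $\|D_\ell\|_2\le4s$. It is determined by $V_0,\dots,V_\ell$. Put
\[
x_\ell=\log p+\ell+\sum_{\ell'\le\ell}\log|\mN_{\ell'}| .
\]
By \eqref{hw} and a union bound, with probability at least $1-C/p$ we have $\|Z\|_{\max}\le C\sqrt{\log p/n}$ and, for all levels and all sequences,
\[
|\langle D_\ell,Z\rangle|\le C\big(\|V_\ell\|_F\sqrt{x_\ell/n}+sx_\ell/n\big).
\]
If $x_\ell\le\|V_\ell\|_F^2\log p$, the second term is at most the first, because $s^2\log p\le n$. Otherwise use $|\langle D_\ell,Z\rangle|\le2\|V_\ell\|_F^2\|Z\|_{\max}$. In both cases $|\langle D_\ell,Z\rangle|\le C\|V_\ell\|_F\sqrt{x_\ell/n}$.

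Since $\sum_{\ell\ge\ell'}1/t_\ell\le2/t_{\ell'}$, the bounds \eqref{size} and \eqref{weights} give
\[
\sum_\ell\frac{x_\ell}{t_\ell}\le\frac{Cs\log p}a+\frac{8p}{\gamma a}\sum_\ell\frac{H_\ell^2}{w_\ell}\le\frac{CpH_*^2}a .
\]
By the Cauchy--Schwarz inequality and \eqref{budget},
\[
|\langle W,Z\rangle|\le\frac C{\sqrt n}\Big(\sum_\ell t_\ell\|V_\ell\|_F^2\Big)^{1/2}\Big(\sum_\ell\frac{x_\ell}{t_\ell}\Big)^{1/2}\le\frac{CpH_*}{\sqrt n}.
\]
The two contributions sum to less than $pa/6$ when $C_0$ is large enough.\qed

\section{Proofs of Theorems \ref{t-est} and \ref{t-fdr}}
\subsection{Proof of Theorem \ref{t-est}}\label{a-est}
Take $\lambda=C\sqrt{\log p/n_\mA}$ with $C$ large. Apply \eqref{hw} to each entry of $(S^\mA-\Sig^\mA)\Omega$, and to a $1/4$-net of the unit sphere on each set of $4s$ coordinates. With probability at least $1-C/p$,
\[
\|(S^\mA-\Sig^\mA)\Omega\|_{\max}\le\lambda,\qquad
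\frac{\|v\|_2^2}{2M}\le v^\T S^\mA v\le2M\|v\|_2^2\quad\text{whenever }\|v\|_0\le4s .
\]
Condition on auxiliary data in this event. Then $\mF$ is a fixed compact set, and $\Omega\in\mF$ by \eqref{moment}. The columns of differences of elements of $\mF$ lie in
\[
\mV=\{v:\ \|v\|_0\le2s,\ \|v\|_2\le2M,\ \dist_\infty(S^\mA v,\mB(2R))\le2\lambda\},
\]
and $\tau\mV\subset\mV$ for $0\le\tau\le1$. For $v\in\mV$, choose $r(v)\in\mB(2R)$ within $2\lambda$ of $S^\mA v$, with $r(0)=0$. For $z=v-v'$ we have $\|z\|_2^2/(2M)\le z^\T S^\mA z\le\|z\|_2\|r(v)-r(v')\|_2+4\lambda\|z\|_1$. Hence
\begin{equation}\label{lip}
\|v-v'\|_2\le2M\|r(v)-r(v')\|_2+16M\sqrt s\,\lambda .
\end{equation}
We distinguish three cases, according to which term attains the minimum in $\overline\theta$.

(i) Suppose it is $h/\sqrt s$. Under Condition \ref{c1} this requires $q>0$. Skip Steps 2 and 3, and return any element of $\mF$. By \eqref{lip} with $v'=0$, every $v\in\mV$ has $\|v\|_1\le C\sqrt s(h+\sqrt s\lambda)\le Cs\overline\theta$.

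(ii) Suppose it is $\sqrt{\log p/n}$. Proceed as in (i), with the target sample in place of the auxiliary sample and $R=0$. The $\ell_1$ error of each column is at most $Cs\sqrt{\log p/n}$.

(iii) Suppose it is the middle term, which we call $\vartheta$. Put $\eps_0=\sqrt s(\vartheta+32M\lambda)$. Then $\sqrt s\,\eps_0\le Cs\sqrt{\log p/n}\le1$. By \eqref{lip},
\[
\mH(\mV,\eps)\le\mH\big(r(\mV),\eps/(8M)\big)\qquad\text{for }\eps\ge\eps_0 .
\]
For $q>0$, let $\beta=2q/(2-q)$. The entropy of an $\ell_q$ ball satisfies $\mH(\mB(R),\eps)\le C(R^{1/q}/\eps)^\beta\log p$ for all $\eps>0$ \citep[Lemma 2]{RWY11}. So the entropy bound in Condition \ref{c2} holds with
\[
H=C\Big(\frac h{\sqrt s\,\vartheta}\Big)^\beta\log p=Cs\sqrt n\,\vartheta,\qquad C\ge1,
\]
where the equality follows from the definition of $\vartheta$. Since $\vartheta\le h/\sqrt s$, we have $H\ge\log p$.

For $q=0$, each $r(v)$ is $2Kh$-sparse with entries bounded by $4M^2+2\lambda$, and $\eps_0\ge1/n$. Choosing a support and a grid on it shows that the entropy bound holds with $\beta=0$ and $H=Ch\log p$. Here we used $n\le p^{1/\nu}$.

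For every $q$, then, $H\le H_*=Cs\sqrt n\,\vartheta\le Cs\sqrt{\log p}\le\sqrt n$. Theorem \ref{t-gen} applies, with $a\le Cs(\vartheta+\lambda)\le Cs\overline\theta$.\qed

\subsection{Proof of Theorem \ref{t-fdr}}
Work on the event $\|\hO-\Omega\|_1\le b$. If $\widehat k\ge1$, each false discovery contributes at least $y_{(\widehat k)}$ to this norm. There are thus at most $b/y_{(\widehat k)}\le\alpha\widehat k$ false discoveries, which proves (i).

At most $2b/\theta\le|\mE_\theta|/2$ pairs in $\mE_\theta$ have $|\hO_{i,j}|<\theta/2$. Let $k$ be the number of pairs with $|\hO_{i,j}|\ge\theta/2$. Then $ky_{(k)}\ge\theta|\mE_\theta|/4\ge b/\alpha$. So all of these pairs are reported, which proves (ii).

On $\G_q(s,h,\theta)$ with $\theta\ge64C_1\overline\theta/\alpha$, we have $\mE_\theta=\mE$ and $\theta|\mE|\ge4b/\alpha$. Hence $\FNP\le\alpha/2$.\qed

\section{Proof of Theorem \ref{t-low}}
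\subsection{A prior built from Walsh--Hadamard matrices}\label{a-prior}
Let $d=2^m$ with $4\le d\le s/4$, and let $0<\theta\le\sqrt{\log p/n}$. Put $\kappa=\lfloor s/(d+1)\rfloor-1\ge2$ and $\delta=2\theta\sqrt d$. Then
\begin{equation}\label{small}
(\kappa+1)\delta\le2s\theta/\sqrt d\le1/2 .
\end{equation}
Index $\R^d$ by $\mathbb F_2^m$, and let $\Phi_{x,y}=d^{-1/2}(-1)^{x^\T y}$. This matrix is symmetric and orthogonal. For $g\in GL_m(\mathbb F_2)$, define the permutation matrix $\Pi_g$ by $\Pi_ge_x=e_{gx}$, and write $g^*=(g^{-1})^\T$. For $\sigma\in\{-1,1\}$ and $\xi\in\{0,1\}$, define the $4d\times4d$ matrices
\[
A=I_2\otimes\begin{pmatrix}I_d&\Phi/2\\ \Phi/2&I_d\end{pmatrix},\qquad
P=\sigma\begin{pmatrix}0&1\\1&0\end{pmatrix}^{\xi}\otimes\begin{pmatrix}\Pi_g&0\\0&\Pi_{g^*}\end{pmatrix}.
\]
Since $(gx)^\T(g^*y)=x^\T y$, we have $PAP^\T=A$. Thus $P$ and $P^\T$ commute with $A$.

Let $B$ be a $\kappa\times\kappa$ array of such matrices $P$, called \emph{cells}, with all the triples $(\sigma,\xi,g)$ independent and uniform. On a \emph{unit} of $8\kappa d$ variables, set
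\[
\Omega^{(1)}=\dots=\Omega^{(K)}=I_{2\kappa}\otimes A,\qquad
\Delta=\delta\begin{pmatrix}0&B\\B^\T&0\end{pmatrix},\qquad\Omega=(I+\Delta)\Omega^{(1)} .
\]
Use $\lfloor p/(8\kappa d)\rfloor$ independent units. They cover at least $p/2$ variables. Let the remaining variables be independent standard normal in every study.

The matrix $\Delta$ is symmetric and commutes with $\Omega^{(1)}$. Hence $\Omega$ is symmetric, every divergence matrix equals $\Delta$, and $z=(\Omega^{(1)})^{1/2}x$ has precision matrix $I+\Delta$ when $x$ is a target observation. The law of the auxiliary data does not depend on the cells.

\begin{lemma}\label{l-prior}
(i) Every model in this prior belongs to $\G_q(s,h,\theta)$, provided that
\begin{equation}\label{member}
2(4\sqrt n\,\theta)^q\le\varrho\,d^{1-q/2}.
\end{equation}
(ii) The number $|\mE|$ is not random. Each cell has two disjoint sets $\mathcal C_0,\mathcal C_1$ of pairs such that $\mathcal C_\xi\subset\mE$ and $\mathcal C_{1-\xi}\cap\mE=\emptyset$. The total number of these pairs, over all cells, is between $|\mE|$ and $2|\mE|$. If $\hR$ misclassifies $Q$ of them, then $\FDP+\FNP\ge Q/(2|\mE|)$.

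\noindent(iii) Let $g,g'$ be independent and uniform, and let $J=\dim\ker(g-g')$. Then $\langle\Pi_g,\Pi_{g'}\rangle=\langle\Pi_{g^*},\Pi_{(g')^*}\rangle=2^J$ and $\P(J\ge j)\le4\cdot2^{-j^2}$.
\end{lemma}
\begin{proof}
(i) By \eqref{small}, all eigenvalues lie in $[1/4,9/4]$. Within a unit, each column of $\Omega$ has $(\kappa+1)(d+1)\in[s-d,s]$ nonzero entries, each of magnitude at least $\delta/(2\sqrt d)=\theta$. Hence $|\mE|\ge ps/8$. Finally, $\mathcal D_q$ equals $2\delta\kappa^{1/q}$ if $q>0$ and $2\kappa$ if $q=0$. Since $\kappa\le s/d$, it is at most $h$ under \eqref{member}.

(ii) Let $\mathcal C_\xi$ be the set of $4d^2$ positions in the block $\delta PA$ that come from $\Phi$. It does not depend on $\sigma$ or $g$, and the block vanishes on $\mathcal C_{1-\xi}$. These positions account for $\kappa d$ of the $\kappa d+\kappa+d$ edges at each node of a unit, which is more than half. Write $Q=Q_++Q_-$ for the false positives and false negatives among the pairs in question. Since $Q_+\le|\mE|$, we have $\FDP\ge Q_+/(Q_++|\mE|)\ge Q_+/(2|\mE|)$. Also $\FNP\ge Q_-/|\mE|$.

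(iii) The first inner product counts the $x$ with $gx=g'x$. The matrix $g^*-(g')^*=g^*(g'-g)^\T(g')^*$ has the same rank as $g-g'$. The expected number of $j$-dimensional subspaces fixed pointwise by $g^{-1}g'$ is $1/|GL_j(\mathbb F_2)|\le4\cdot2^{-j^2}$, for $j\le m$.
\end{proof}

\begin{lemma}\label{l-hard}
If $\theta\le c_1m/(d\sqrt n)$ for a small enough absolute constant $c_1$, then every procedure has $\FDR+\FNR\ge3/16$ on average over the prior.
\end{lemma}
\begin{proof}
Fix one cell and condition on all the others. Write $\Delta=\Delta_0+D$, where $D$ consists of the two blocks belonging to this cell. Let $\P_*$ be the law of $n$ observations from $N(0,(I+\Delta_0)^{-1})$. Let $\P_\xi$ be the law of the transformed target sample given $\xi$, averaged over $(\sigma,g)$. For an independent copy $D'$ of $D$ with the same $\xi$, put $f(u,v)=\log\det(I+\Delta_0+uD+vD')$. A Gaussian integral gives
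\[
1+\chi^2(\P_\xi,\P_*)=\E\exp(n\Psi/2),\qquad\Psi=f(1,0)+f(0,1)-f(0,0)-f(1,1).
\]
With $\Xi=(I+\Delta_0+uD+vD')^{-1}$, we have $\Psi=\int_0^1\!\int_0^1\mathrm{tr}(\Xi D\Xi D')\,du\,dv$. By \eqref{small}, $\|\Xi-I\|_2\le4s\theta/\sqrt d\le1$. Moreover $\|D\|_F^2=8d\delta^2$ and $|\langle D,D'\rangle|=8\delta^22^J$. Thus
\[
\Psi\le8\delta^22^J+Cd\delta^2\,s\theta/\sqrt d .
\]
Now $nd\delta^2\le4c_1^2m^2$, and $s\theta\le c_1m/d$ because $s\le\sqrt n$. Therefore
\[
n\Psi/2\le16c_1^2m^22^{J-m}+Cc_1^3m^3d^{-3/2}\le Cc_1^2(J^2+1),
\]
where we used $m^2\le2J^2+2(m-J)^2$ and $J\le m$. By Lemma \ref{l-prior}(iii), $\chi^2(\P_\xi,\P_*)\le1/16$ for small $c_1$, uniformly in $m$.

The total variation distance between $\P_0$ and $\P_1$ is therefore at most $1/4$. Each pair in $\mathcal C_0\cup\mathcal C_1$ is then misclassified with probability at least $3/8$. Lemma \ref{l-prior}(ii) completes the proof.
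\end{proof}

\subsection{A prior with unknown edge locations}
Here let $\kappa=\lfloor s/2\rfloor$ and $w=\lfloor p/(2\kappa)\rfloor\ge p^\nu/2$. Let $B$ be a $\kappa\times\kappa$ array of independent uniform $w\times w$ permutation matrices. Set $\Omega=I+\theta\left(\begin{smallmatrix}0&B\\B^\T&0\end{smallmatrix}\right)$, padded with an identity block. Then $|\mE|=\kappa^2w\ge ps/16$, each column is $s$-sparse, and $\|\Omega-I\|_2\le1/2$ when $\theta\le\sqrt{\log p/n}$.

\begin{lemma}\label{l-loc}
Suppose the data consist of $n'\ge n$ observations from $N(0,\Omega^{-1})$, together with observations independent of these and of $B$. If $\theta\le c\sqrt{\log p/n'}$, then every procedure has $\FDR+\FNR\ge1/4$ on average over this prior.
\end{lemma}
\begin{proof}
Let $\mathbb Q$ be the joint law in which the $n'$ observations are instead $N(0,I)$ and independent of $B$. Then $\mathrm{KL}(\P,\mathbb Q)\le n'\|\Omega-I\|_F^2=2n'|\mE|\theta^2$. The event $\mathcal S=\{\FDP\le1/2,\ \FNP\le1/2\}$ implies $|\hR|\le2|\mE|$ and $|\hR\cap\mE|\ge|\mE|/2$. Any $k$ given pairs all belong to $\mE$ with probability at most $(e/w)^k$. Hence $\mathbb Q(\mathcal S)\le4^{|\mE|}(e/w)^{|\mE|/2}\le w^{-|\mE|/4}$. Fano's inequality gives
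\[
\P(\mathcal S)\le\frac{\mathrm{KL}(\P,\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal S))}\le\frac12 .\qedhere
\]
\end{proof}

\subsection{Choice of parameters}
The classes $\G_q(s,h,\theta)$ decrease in $\theta$. So it suffices to prove the first claim when $\theta$ is a small multiple of either summand of $\underline\theta$. For the first summand, use Lemma \ref{l-loc} with $\Omega^{(k)}=\Omega$ and $n'=n+n_\mA\le2n_\mA$.

For the second, put $L=\log(e+1/\varrho)$ and
\[
\vartheta=n^{-1/2}\varrho^{\frac2{2+q}}L^{\frac{2-q}{2+q}},\qquad\theta=c\min\{\sqrt{\log p/n},\ \vartheta,\ h/\sqrt s\}.
\]

Suppose that $\varrho\ge1$. Use Lemma \ref{l-loc} with $\Omega^{(k)}=I$ and $n'=n$. If $q=0$, then $\mathcal D_0\le s\le h$. If $q>0$, then $\theta\le2cn^{-1/2}\varrho^{1/q}=2chs^{-1/q}$, so $\mathcal D_q\le2\theta s^{1/q}\le h$.

Suppose that $\varrho<1$. Let $d_*=8(L^q/\varrho)^{2/(2+q)}$, and let $d$ be the largest power of two not exceeding $\min(d_*,s/4)$. Then $d\ge4$. Since $(\log x)/x$ decreases on $[4,\infty)$ and $\log d_*\ge2L/3$,
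\[
\frac md\ge\frac{2L}{3d_*}=\frac{\sqrt n\,\vartheta}{12}.
\]
So Lemma \ref{l-hard} applies when $c$ is small. It remains to check \eqref{member}. If $d_*\le s/4$, then $d\ge d_*/2$ and $\varrho d^{1-q/2}\ge2(\sqrt n\,\vartheta)^q$. Otherwise $d\ge s/8$, and
\begin{equation}\label{cap}
\varrho\,d^{1-q/2}\ge\tfrac18\big(h\sqrt{n/s}\big)^q\ \text{ if }q>0,\qquad\varrho\,d\ge h/8\ge2\ \text{ if }q=0 .
\end{equation}
In each case \eqref{member} holds for small $c$. This proves the first claim.

For the second claim, take $\theta=c\underline\theta$ and report the pairs with $|\hO_{i,j}|\ge\theta/2$. The number $Q'$ of misclassified pairs is at most $2\|\hO-\Omega\|_1/\theta$, and $\FDP+\FNP\le\min\{2,4Q'/|\mE|\}$. By the first claim, $\P(\FDP+\FNP\ge1/16)\ge1/32$ for some model in $\G_q(s,h,\theta)$. On that event, $\|\hO-\Omega\|_1\ge ps\theta/2048$.\qed

\section{Proof of Theorem \ref{t-sq}}
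Use the prior of Appendix \ref{a-prior}, with $d$ the largest power of two not exceeding $\min(8/\varrho,s/4)$. Either $d\ge4/\varrho$, in which case $\varrho d^{1-q/2}\ge2\varrho^{q/2}$, or \eqref{cap} holds. So \eqref{member} holds when $\Gamma$ is large. Also $\delta\le6/(\Gamma\sqrt n)$.

We regard queries as functions of $z=(\Omega^{(1)})^{1/2}x$. Let $E_\Delta$ denote expectation under $N(0,(I+\Delta)^{-1})$. Let $\bar E$ and $\bar V$ denote mean and variance under the mixture of these laws over the prior. For an even integer $k\ge2$, let $\|\cdot\|_{(k)}$ be the $L^k$ norm under the prior. We use the inequality \citep[Proposition 2.1]{Rio09}
\begin{equation}\label{rio}
\|X+X'\|_{(k)}^2\le\|X\|_{(k)}^2+(k-1)\|X'\|_{(k)}^2\qquad\text{whenever }\E(X'\mid X)=0 .
\end{equation}

\underline{Step (i): one unit}. We claim that a bounded function $\phi$ of one unit satisfies
\begin{equation}\label{one}
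\|E_\Delta\phi\|_{(k)}\le\eta\,(\bar E\phi^2)^{1/2}\quad\text{if }\bar E\phi=0,\qquad\text{where }\eta=C2^k\delta .
\end{equation}
On one unit, $\mathrm{tr}\,\Delta=0$ and $\|\Delta\|_F^2=8\kappa^2d\delta^2\le2s^2\delta^2\le\delta$, because $s^4\le n$ and $\Gamma$ is large. The density of $N(0,(I+\Delta)^{-1})$ relative to $N(0,I)$ is
\[
f_\Delta(z)=\det(I+\Delta)^{1/2}e^{-X},\qquad X=z^\T\Delta z/2 .
\]
We have $|\log\det(I+\Delta)|\le\|\Delta\|_F^2$. Under $N(0,I)$, whose expectation we denote by $E_0$, the variable $X$ has sub-exponential norm at most $C\|\Delta\|_F$ by \eqref{hw}. Since $|e^{-X}-1+X|\le X^2e^{|X|}$, it follows that
\[
\{E_0(f_\Delta-1+X)^2\}^{1/2}\le C\|\Delta\|_F^2\le C\delta .
\]
The prior mean of $\Delta$ is zero. By Jensen's inequality, the prior mean of $f_\Delta(z)$ is at least $e^{-\delta/2}\ge1/2$. Hence $E_0\phi^2\le2\bar E\phi^2$.

Normalize $\bar E\phi^2=1$, and put $G=\frac12E_0\{\phi(z)(zz^\T-I)\}$. Since $\mathrm{Var}(z^\T Gz)=2\|G\|_F^2$ under $N(0,I)$, the Cauchy--Schwarz inequality gives $\|G\|_F\le1$. It also gives
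\[
|E_\Delta\phi-E_0\phi+\langle G,\Delta\rangle|\le C\delta .
\]
Averaging over the prior shows that $|E_0\phi|\le C\delta$. It remains to bound $\|\langle G,\Delta\rangle\|_{(k)}$. For any $d\times d$ matrix $G'$, Lemma \ref{l-prior}(iii) yields
\[
\E\langle G',\Pi_g\rangle^k=\big\langle(G')^{\otimes k},\E\Pi_g^{\otimes k}\big\rangle\le\|G'\|_F^k\,(\E2^{kJ})^{1/2}\le C\,2^{k^2/8}\|G'\|_F^k .
\]
Given $(\sigma,\xi)$, a cell consists of four blocks, each distributed as $\pm\Pi_g$. So $\langle G,\Delta\rangle$ is a sum of independent centered terms, one for each cell. The $L^k$ norm of each term is at most $C2^{k/8}\delta$ times the Frobenius norm of the corresponding block of $G$. By \eqref{rio}, $\|\langle G,\Delta\rangle\|_{(k)}\le C\sqrt k\,2^{k/8}\delta$. This proves \eqref{one}.

\underline{Step (ii): many units}. Suppose that $k\eta^2\le1$. We follow the usual tensorization argument for hypercontractivity to show that, for any number of units,
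\begin{equation}\label{many}
\|E_\Delta\phi\|_{(k)}^2\le(\bar E\phi)^2+k\eta^2\,\bar V(\phi)\le\bar E\phi^2 .
\end{equation}
This is trivial for zero units. For the induction step, let $z'$ denote the last unit. Write $\phi=\phi_0+\phi_1$, where $\phi_0$ is the average of $\phi$ over $z'$ under its mixture law. Let $\psi(z')$ be the expectation of $\phi_1$ over the earlier units, given their cells. For each value of those cells, $\psi$ has mixture mean zero. Hence $E_\Delta\phi_1$ has conditional mean zero given those cells. By \eqref{one}, Minkowski's inequality and the induction hypothesis, in that order,
\[
\|E_\Delta\phi_1\|_{(k)}\le\eta\,\big\|(\bar E\psi^2)^{1/2}\big\|_{(k)}\le\eta\,\big(\bar E\|\psi(z')\|_{(k)}^2\big)^{1/2}\le\eta\,(\bar E\phi_1^2)^{1/2}.
\]
Now apply \eqref{rio}, the induction hypothesis for $\phi_0$, and $\bar V(\phi)=\bar V(\phi_0)+\bar E\phi_1^2$. This proves \eqref{many}. The variables outside the units can be integrated out first, which only lowers $\bar V(\phi)$.

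\underline{Step (iii): the answers}. For a query $\phi$, put $\mu=E_\Delta\phi$ and $\bar\mu=\bar E\phi$. Note that $\bar V(\phi)\le\bar\mu(1-\bar\mu)$. Applying \eqref{many} to $\phi-\bar\mu$ and using Markov's inequality, we get
\[
\P\Big((\mu-\bar\mu)^2>\frac{\bar\mu(1-\bar\mu)}{2n}\Big)\le(2nk\eta^2)^{k/2}\le\big(C_24^k/\Gamma\big)^k
\]
for a constant $C_2$. Let $k$ be the largest even integer with $C_24^k\le\sqrt\Gamma$. Then $k\eta^2\le1$, as required, and the probability is at most $\Gamma^{-k/2}\le\exp(-2c\log^2\Gamma)$. Outside this event,
\[
(\mu-\bar\mu)^2\le\frac{\mu(1-\mu)+|\mu-\bar\mu|}{2n},
\]
so $\bar\mu$ is a valid answer.

Answer each query by $\bar\mu$ when this is valid, and by $\mu$ otherwise. Compare with the run, on the same random seed, in which every answer is $\bar\mu$. The queries and the output of that run are independent of the cells. By a union bound, the two runs agree with probability at least $1-\exp(-c\log^2\Gamma)\ge7/8$. In the second run, each pair of Lemma \ref{l-prior}(ii) is misclassified with probability $1/2$. So $Q/(2|\mE|)$, which lies in $[0,1]$, has mean at least $1/4$ there. The first run therefore has $\FDR+\FNR\ge1/8$ on average over the prior.\qed

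\end{document}
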